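# The Distributed Information Bottleneck Characterizes Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed representation learning, $K$ encoders separately compress views $X_1,\ldots,X_K$ that are independent given a target $Y$, and a decoder predicts $Y$. Under logarithmic loss, the optimal tradeoff between risk and complexity is given by the distributed information bottleneck, an optimization over one stochastic map per view. The same optimization can be written for any loss, and with a single view it is optimal for any loss. We determine for which losses it remains optimal with several views. If $Y$ takes at least three values, it is optimal for all conditionally independent sources if and only if the loss is logarithmic, up to scaling and label-dependent offsets. No smoothness or symmetry is assumed. For every other loss there is a source with three views on which it fails, even if the maps act on blocks of any fixed length. We also show that every nontrivial loss with finitely many decisions, including binary classification error, fails with two views under a sum-complexity constraint. Finally, we prove optimality whenever the noise in the views is large compared with the departure of the loss from the logarithmic one.

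## I. Introduction

A representation is useful to the extent that it supports good decisions, so a theory of representation learning has to choose a loss. The Information Bottleneck (IB) method [1] chooses the logarithmic loss. It seeks a stochastic map from an observation $X$ to a representation $U$ that minimizes
$$H(Y|U)+s\,I(X;U). \tag{1}$$
The usual arguments for this choice are axiomatic or comparative. Harremoës and Tishby [2] and Jiao et al. [3] derive it from sufficiency requirements. Painsky and Wornell [4] show that it controls a class of other losses for binary targets. The coding theorem behind (1) gives no reason to prefer it: if $H(Y|U)$ is replaced by the Bayes risk of any other loss, (1) still describes the optimal tradeoff [5].

Estella Aguerri and Zaidi [6] extended the IB method to several conditionally independent views, and observed that a full justification of information as a learning cost was still missing. Their model is the CEO problem [7] under logarithmic loss. Courtade and Weissman [8] proved that the Berger–Tung inner bound [9], [10] is tight for this problem. That result is what allows a search over all block codes to be replaced by the training of one stochastic encoder per view.

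For other losses, tightness is known in special cases. These include the quadratic Gaussian CEO problem [11], [12] and the sum rate of the binary erasure CEO problem [13]. Chen, Sun and Xu [14] recently proved tightness at low distortion for the direct reconstruction of two finite sources. There are also counterexamples. The modulo-sum problem of Körner and Marton [15] becomes a CEO problem once the target and the loss are suitably redefined [13]. Wagner, Kelly and Altuğ [16] found a second obstruction, based on components common to the encoders, which Shirani and Pradhan [17] studied further. These counterexamples concern particular losses. To our knowledge, they leave open whether the theorem of [8] holds for some other loss, for instance a small perturbation of the logarithmic one.

We show that it holds for no other loss when the target has at least three values. The distributed problem thus singles out logarithmic loss through a coding theorem, with no axiom imposed on the loss.

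### A. Example: Multi-view Classification

Suppose that several sensors observe an object belonging to one of three classes. The designer may care about the error probability, the Brier score, or a cross-entropy with an extra penalty on a coarse label. It is natural to keep the encoders and rate terms of [6] and to substitute the new loss. Our main theorem shows that each such substitution is suboptimal for some data distribution, even with unlimited data and exact optimization.

The reason is as follows. Under a non-logarithmic loss it can be optimal to describe only part of a feature that two encoders share. The second encoder then gains by adapting to the description that the first one actually produced. A block code permits this, because the second encoder can recompute that description. Two independently randomized maps do not. Most of our work consists in producing this situation for an arbitrary loss.

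### B. Main Contributions

- In Section III-A, we characterize the losses for which the distributed bottleneck is always optimal, for every target alphabet of size at least three.
- In Section III-B, we treat losses with finitely many decisions, including those on binary targets. For classification with $m$ labels, the bottleneck can overestimate the sum complexity by a factor of order $m/\log m$.
- In Section III-C, we give an explicit condition on the loss and the views under which the bottleneck describes the entire optimal region. It includes the theorem of [8], and it solves the binary symmetric CEO problem under squared error for a range of noise levels.

The coding gain in our main theorem is that of Kaspi and Berger [18] and of [16]. The convex envelope method used to analyze it goes back to Witsenhausen and Wyner [19].

### C. Notation

Random variables have finite alphabets and logarithms are natural. We write $\mathcal K=\{1,\ldots,K\}$ and $X_{\mathcal S}=(X_k)_{k\in\mathcal S}$. For a function $\Psi$ of a pmf, $\Psi(Y|W)=\mathbb E\,\Psi(P_{Y|W})$. We extend $\Psi$ to nonnegative vectors by $\Psi(tp)=t\Psi(p)$ for $t\ge0$. The extension of a concave function is superadditive. The extension of the entropy $H$ to two coordinates is
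$$h(a,b)=(a+b)\log(a+b)-a\log a-b\log b .$$
The entrywise product of two vectors is $w\cdot w'$.

## II. Problem Formulation

Fix a finite label set $\mathcal Y$. A *loss* is any function $\ell:\mathcal Y\times\hat{\mathcal Y}\to[0,\infty)$, where $\hat{\mathcal Y}$ is an arbitrary nonempty set of decisions. Its Bayes envelope is
$$\varphi(p)=\inf_{\hat y}\sum_y p(y)\ell(y,\hat y).$$
This function is concave and upper semicontinuous on a simplex, hence continuous [20, Theorem 10.2].

We call $\ell$ *logarithmic* if $\varphi-cH$ is affine for some $c\geq0$. The basic example is $\ell(y,q)=-c\log q(y)+d(y)$, with $q$ a positive pmf. When $c=0$, observations are of no use.

A *source* is a pmf of the form $p(y)\prod_kp(x_k|y)$. Given $n$ independent samples, encoder $k$ maps $X_k^n$ to an index $J_k$ with at most $e^{nR_k}$ values. The decoder maps $J_{\mathcal K}$ to decisions $\hat Y^n$.

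**Definition 1.** The *risk-complexity region* $\mathcal{RD}$ is the closure of the set of tuples $(D,R_1,\ldots,R_K)$ for which some code satisfies $\frac1n\sum_i\mathbb E\,\ell(Y_i,\hat Y_i)\le D$.

**Definition 2.** The *bottleneck region*, or Berger–Tung region, $\mathcal{BT}$ is the closure of the set of tuples satisfying
$$D\ge\varphi(Y|U_{\mathcal K},T),\qquad \sum_{k\in\mathcal S}R_k\ge I(X_{\mathcal S};U_{\mathcal S}|U_{\mathcal S^c},T)\quad\text{for all }\mathcal S\subseteq\mathcal K, \tag{2}$$
for some joint pmf $p(t)p(y)\prod_kp(x_k|y)p(u_k|x_k,t)$. The region $\mathcal{BT}^{(n)}$ is defined in the same way with maps $p(u_k|x_k^n,t)$, with the rate bounds divided by $n$, and with risk $\frac1n\sum_i\varphi(Y_i|U_{\mathcal K},T)$.

These regions are closed and convex, and $\mathcal{BT}\subseteq\mathcal{BT}^{(n)}\subseteq\mathcal{RD}$ [9], [10]. For $\varphi=H$, the result of [8] is that $\mathcal{RD}=\mathcal{BT}$ for every source. The substitution $\Delta=H(Y)-D$ then gives the relevance-complexity region of [6, Theorem 1].

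## III. Risk-Complexity Tradeoffs

### A. Characterization of Logarithmic Loss

For a source with three views and weights $\mu\in(0,1)$ and $\lambda>0$, let $L(\mathcal R)$ denote the infimum of $\mu R_1+R_2+\lambda D$ over a region $\mathcal R$.

**Theorem 1.** *Let $|\mathcal Y|\ge3$ and let $\ell$ be any loss.*

1. *If $\ell$ is logarithmic, then $\mathcal{RD}=\mathcal{BT}$ for every $K$ and every source.*
2. *If $\ell$ is not logarithmic, then there are a source with $K=3$, weights $\mu,\lambda$, and $\Gamma>0$ such that*
$$L(\mathcal{BT}^{(n)})\ \ge\ L(\mathcal{RD})+\frac{\Gamma}{n}\qquad\text{for every }n\ge1. \tag{3}$$

*Proof:* See Section IV-A.

The failure persists when no two views have a common component.

**Corollary 1.** *If $|\mathcal Y|\geq 3$ and $\ell$ is not logarithmic, then for every $n$ there is a strictly positive source with three views for which $\mathcal{BT}^{(n)}\ne\mathcal{RD}$.*

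*Proof:* See Section IV-B.

**Remark 1.** Theorem 1 concerns the whole region, and its proof places unequal prices on the three rates. It rules out the formula (2) and its block versions. It does not rule out other formulas for particular sources.

**Remark 2.** We do not know whether Theorem 1 holds for every loss on a binary target. The next subsection settles finite decision sets. Part 2 also holds for every non-logarithmic binary loss in the wider model of [21], where $X_3$ is decoder side information and $X_1,X_2$ need only be independent given $(Y,X_3)$. We explain this after Case 1 of the proof.

### B. Sum Complexity for Finite Decision Sets

For two views, let $D_0=\varphi(Y|X_1,X_2)$ be the Bayes risk. Let $R_{\rm sum}(\mathcal R)$ be the least value of $R_1+R_2$ with $(D_0,R_1,R_2)\in\mathcal R$.

**Theorem 2.** *Let $|\mathcal Y|\ge2$.*

1. *If $\hat{\mathcal Y}$ is finite and $\varphi$ is not affine, then some source with two ternary views has $R_{\rm sum}(\mathcal{RD})<R_{\rm sum}(\mathcal{BT})$.*
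2. *For classification error with $m$ labels, there are such sources for which, as $m\to\infty$,*
$$R_{\rm sum}(\mathcal{BT})\to\log2,\qquad R_{\rm sum}(\mathcal{RD})=O\!\left(\frac{\log m}{m}\right).$$

*Proof:* See Section IV-C.

**Remark 3.** The proof combines the linear code of [15] with a distinguishability condition in the style of Han and Kobayashi [22]. The comparison is made exactly at the Bayes risk, which is close to one in part 2.

### C. Optimality for Noisy Views

Let $\mathcal P$ be the convex hull of the posteriors $P_{Y|X_{\mathcal K}=x_{\mathcal K}}$. Let $\eta\le1$ be the least constant such that
$$I(Y;U)\le\eta\, I(X_k;U)$$
for every $k$ and every pmf $p'(y)p(x_k|y)p(u|x_k)$ with $p'\in\mathcal P$. This is a strong data processing constant in the sense of [23].

**Theorem 3.** *Suppose that $\varphi-c_1H$ and $c_2H-\varphi$ are concave on $\mathcal P$, where $0<c_1\le c_2$. If $\eta\le c_1/c_2$, then $\mathcal{RD}=\mathcal{BT}$.*

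*Proof:* See Section IV-D.

**Remark 4.** The ratio $c_2/c_1$ measures how far the curvature of $\varphi$ is from being proportional to that of $H$. For $\varphi=H$ it equals one, so the condition holds for all views.

**Corollary 2.** *Let $Y$ be uniform on $\{-1,1\}$ and let $\ell(y,\hat y)=(y-\hat y)^2$ with $\hat y\in\mathbb R$. Let each view be $Y$ flipped with probability $(1-\rho)/2$, where $0\le\rho<1$. If*
$$\rho\cosh(K\operatorname{artanh}\rho)\le1,$$
*then $\mathcal{RD}=\mathcal{BT}$. For $K=2$, this includes all flip probabilities in $[0.23,\,0.5]$.*

*Proof:* See Section IV-E.

## IV. Proofs

### A. Proof of Theorem 1

Part 1 is trivial for $c=0$. For $c>0$ it is the theorem of [8], and it also follows from Theorem 3.

For part 2, we construct a family of sources and show that, if (3) fails for all of them, then $\ell$ is logarithmic. Subtracting a linear function from $\varphi$ shifts all risks equally. We therefore assume that $\varphi$ vanishes at point masses, so that $\varphi\ge0$. We must show that $\varphi=cH$.

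#### 1) Reduction to a single-letter comparison

Consider any source with three views, and write $S=X_3$. For $V$ and $U$ generated independently from $X_1^n$ and $X_2^n$, put
$$F^{(n)}=\mu I(X_1^n;V|S^n)+I(X_2^n;U|V,S^n)+\lambda\sum_{i=1}^n\varphi(Y_i|V,U,S^n).$$
Then
$$L(\mathcal{BT}^{(n)})=\tfrac1n\min F^{(n)}. \tag{4}$$
To see the lower bound, write $\mu R_1+R_2=\mu(R_1+R_2)+(1-\mu)R_2$ and apply (2). Replacing $U_3$ by $S^n$ increases neither of these two rate bounds, nor the risk. Conditioning on $T$ gives the claim. A corner point of (2) with $U_3=S^n$ gives equality.

The minimum in (4) is attained with $|\mathcal V|\le|\mathcal X_1|^n$ and $|\mathcal U|\le|\mathcal X_2|^n$. Indeed, multiply each $p(u|\cdot)$ by a factor $z_u\ge0$, subject to $\sum_uz_up(u|\cdot)=1$. The cost is affine in $z$, and a vertex of this polytope has at most $|\mathcal X_2|^n$ nonzero entries. The same argument applies to $V$.

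We now define a *test source*. Name some of the labels $0,1,2,\ldots$ and give the others probability zero. The views are:

- $X_1=C=\mathbf 1\{Y\ne0\}$.
- $X_2=X$, which equals $Y$ except that label $2$ is read as $1$ with probability $\delta\in[0,1)$.
- $X_3=S$, specified by a finite list of nonnegative vectors $w_s$ through $P(Y=y,S=s)\propto w_s(y)$. We call the $w_s$ the *components*.

Note that $C$ is a function of $X$.

A *pair* $(V,U)$ is generated as follows. First $V$ is drawn from $C$, with $\alpha_v=P(v|C=0)$ and $\beta_v=P(v|C=1)$. Given $V=v$, the variable $U$ is drawn from $X$ through a channel $M^v_u(x)=P(u|x,v)$. The pair is *separate* if $M^v$ does not depend on $v$. Outputs of probability zero are ignored. The cost of a pair is
$$F=\mu I(C;V|S)+I(X;U|V,S)+\lambda\varphi(Y|V,U,S).$$
Let $F_*$ be its infimum over all pairs, and let $F_{\rm sep}$ be its minimum over separate pairs.

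**Lemma 1.** *For a test source, $L(\mathcal{RD})\le F_*$ and $L(\mathcal{BT}^{(n)})\ge F_*+(F_{\rm sep}-F_*)/n$.*

*Proof:* The first bound follows from the standard two-stage Wyner–Ziv code (see [16], [18], [24]). Encoder 3 sends $S^n$ losslessly. Encoder 1 quantizes $C^n$ to a codeword $V^n$ and bins it at rate $I(C;V|S)$. Encoder 2 knows $C^n$, so it computes the same codeword. It quantizes $X^n$ to $U^n$ with a codebook conditioned on $V^n$, and bins at rate $I(X;U|V,S)$.

For the second bound, let $T_i=(X^{i-1},(S_j)_{j\ne i})$, which is independent of $(Y_i,X_i,S_i)$. Since $I(C^n;V|S^n)=I(X^n;V|S^n)$, the chain rule and the concavity of $\varphi$ give
$$F^{(n)}\ge\sum_{i=1}^n\Big[\mu I(C_i;V|S_i,T_i)+I(X_i;U|V,S_i,T_i)+\lambda\varphi(Y_i|V,U,S_i,T_i)\Big].$$
Given $T_i$, the variables $(V,U)$ form a pair for the $i$th sample, so each term is at least $F_*$. For $i=n$ all other entries of $X^n$ are fixed, so that pair is separate and its term is at least $F_{\rm sep}$. ∎

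Thus (3) holds as soon as $F_{\rm sep}>F_*$. For the rest of the proof we assume the opposite:

> **(E)** For every test source and all weights $\mu,\lambda$, some separate pair minimizes $F$ among all pairs.

This minimizer can be taken in the compact set of separate pairs with $|\mathcal V|=2$ and $|\mathcal U|=|\mathcal Y|$.

#### 2) The cost of a pair

Put $G=\lambda\varphi-H$. For a channel $M$, let $\tilde M_u(y)=P(u|Y=y)$, and define
$$\Psi[w;M]=\sum_u\Psi(w\cdot\tilde M_u),\qquad j(M)=I(X;U|Y=2).$$
We write $M(x)=M(x')$ if $M_u(x)=M_u(x')$ for all $u$. Two facts will be used repeatedly.

- $H[w;M]\le H(w)$, with equality exactly when every $\tilde M_u$ is constant on the support of $w$.
- $0\le j(M)\le h(\delta,1-\delta)$. If $\delta>0$, then $j(M)=0$ exactly when $M(1)=M(2)$.

We have $I(C;V|S)=I(Y;V|S)$ and $I(X;U|V,S)=I(Y;U|V,S)+I(X;U|V,Y)$. Hence, up to a positive factor and an additive constant,
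$$F=\sum_v\Big\{\sum_s\big((1-\mu)H(w_s^v)+G[w_s^v;M^v]\big)+\beta_vN\,j(M^v)\Big\}, \tag{5}$$
where $w^v=(\alpha_vw(0),\beta_vw(1),\beta_vw(2),\ldots)$ and $N=\sum_sw_s(2)$.

**Lemma 2.** *Suppose that $F_0+\epsilon F_1+o(\epsilon)$ has the form (5) for all small $\epsilon>0$. Assume that $F_0,F_1$ are continuous for fixed alphabets and that the error is uniform over pairs. Then some separate pair minimizes $F_0$, and minimizes $F_1$ among all minimizers of $F_0$.*

*Proof:* Let $Q$ be a limit point of the separate minimizers $Q_\epsilon$ given by (E). Passing to the limit shows that $Q$ minimizes $F_0$. If $Q'$ also minimizes $F_0$, then $F_0(Q_\epsilon)\ge F_0(Q')$. Therefore $F_1(Q_\epsilon)\le F_1(Q')+o(1)$. ∎

The next lemma covers situations in which $V$ sometimes excludes label $0$, and the channel that is best on this event is not good enough elsewhere.

**Lemma 3.** *Let $g(a,b;M)\in(-\infty,\infty]$ be homogeneous of degree one in $a,b\ge0$. Suppose that, for some $\kappa\ge0$:*

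- *(A) $g(t,1;M)\ge0$ for all $M$ and all $t$ in an interval $[0,\bar t]$ with $\bar t>0$, and the set $\mathcal M_0=\{M:g(0,1;M)=0\}$ is nonempty;*
- *(B) $g(a,b;M)\ge-\kappa a$ for all $a,b$ and all $M\in\mathcal M_0$;*
- *(C) $g(t^\circ,1;M^\circ)<-\kappa t^\circ$ for some $t^\circ>0$ and some $M^\circ$.*

*Then, for small $\tau>0$, no separate pair minimizes $\sum_vg(\tau\alpha_v,\beta_v;M^v)$ among all pairs.*

*Proof:* Take $\tau<\min(\bar t,t^\circ)$. Consider an output with $(\tau\alpha_v,\beta_v)=\beta_v(t,1)$, where $\beta_v>0$ and $t\le\tau$. It can be replaced by two outputs with vectors
$$\beta_v(t/t^\circ)\,(t^\circ,1)\quad\text{and}\quad\beta_v(1-t/t^\circ)\,(0,1),$$
using $M^\circ$ and a channel in $\mathcal M_0$, respectively. Their total cost is $\beta_v(t/t^\circ)g(t^\circ,1;M^\circ)$. Applying this to a constant $V$ shows that the infimum is below $-\kappa\tau$.

Every pair has such an output, because $\sum\alpha_v=\sum\beta_v=1$. By (A), the replacement strictly lowers its cost unless $t=0$ and $M^v\in\mathcal M_0$. A separate minimizer would therefore use a channel in $\mathcal M_0$. By (B), its cost would be at least $-\kappa\tau$, a contradiction. ∎

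#### 3) Restrictions to two labels

An *edge* $e$ is a set of two labels. Let $\varphi_e(a,b)$ be the restriction of $\varphi$ to $e$. Define
$$\lambda^-(e)=\sup\{\lambda\ge0:\lambda\varphi_e-h\text{ is convex}\},\qquad \lambda^+(e)=\inf\{\lambda\ge0:\lambda\varphi_e\ge h\}\in(0,\infty].$$
A convex function that vanishes at both ends of a segment is nonpositive on it. It follows that $\lambda^-(e)\le\lambda^+(e)$, with equality exactly when $\varphi_e=ch$ for $c=1/\lambda^+(e)$. In that case we call the edge logarithmic. The *ratio* of a nonzero vector $(a,b)$ is $a/b\in[0,\infty]$.

**Lemma 4.** *For all but countably many $\lambda\in(\lambda^-(e),\lambda^+(e))$, some linear function lies below $\lambda\varphi_e-h$ and touches it on exactly two rays. Their ratios $t_0<t_1$ satisfy $(t_0,t_1)\ne(0,\infty)$.*

*Proof:* Work on the segment $(x,1-x)$, $0\le x\le1$. For rational $p\in(0,1)$, minimize $\mathbb E[\lambda\varphi_e-h]$ over laws of $x$ with mean $p$. The minimum is the convex envelope at $p$, and it is concave in $\lambda$. Outside a countable set of $\lambda$, it is differentiable in $\lambda$ for every such $p$. All minimizing laws for a given $p$ then have the same $\mathbb E\varphi_e$, and hence the same $\mathbb Eh$.

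Since $\lambda>\lambda^-(e)$, the function lies strictly above its envelope at some rational $p$. A supporting line of the envelope at $p$ touches the function on both sides of $p$. Every law with mean $p$ on the contact set is minimizing. Three contact points would give two such laws with different values of $\mathbb Eh$, by strict concavity. So there are exactly two. They are not the two endpoints, since that would give $\lambda\varphi_e\ge h$. ∎

Consequently, when $t_0<\tau<t_1$, a decomposition of $(\tau,1)$ into nonnegative vectors minimizes the sum of $\lambda\varphi_e-h$ exactly when all the vectors lie on these two rays.

Let $\Lambda=\max_e\lambda^+(e)$, and call $e$ *extremal* if $\lambda^-(e)=\Lambda$. An extremal edge is logarithmic with constant $c=1/\Lambda$. We distinguish three cases, according to whether none, some, or all of the edges are extremal.

#### 4) Case 1: no edge is extremal

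We use one edge to make $V$ noisy, and a second edge to make the best $U$ depend on $V$.

Take an edge with $\lambda^+=\Lambda$. Choose $\max_e\lambda^-(e)<\lambda<\lambda'<\Lambda$ so that Lemma 4 applies to this edge at $\lambda'$. Name its labels $0,1$ in an order for which $t_1<\infty$. Let $2$ be any other label.

Set $\mu=\lambda/\lambda'$ and fix $\tau\in(t_0,t_1)$. For $\delta,\theta>0$ and $\nu\in(1,2)$, use the components
$$(\tau,1,0),\qquad\epsilon(\theta,0,1),\qquad\epsilon(0,0,\nu-1).$$
Then (5) equals $F_0+\epsilon F_1$. With $w=(\tau,1,0)$ and $G'=\lambda'\varphi-H$,
$$F_0=\mu\sum_vG'[w^v;M^v]+(1-\mu)\sum_v\big(H(w^v)-H[w^v;M^v]\big).$$
The two sums can be minimized simultaneously. So the minimizers of $F_0$ are the pairs such that every ratio $\tau\alpha_v/\beta_v$ is in $\{t_0,t_1\}$, and $M^v(0)=M^v(1)$ whenever $\alpha_v>0$. Both ratios must occur.

For channels with $M(0)=M(1)$, put
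$$B(t,M)=G[(t,0,1);M]+\nu j(M).$$
On the minimizers of $F_0$, the part of $F_1$ that depends on the channels is $\sum_v\beta_vB(\theta\alpha_v/\beta_v,M^v)$. Each $M^v$ can be optimized individually. Put $q=t_0/t_1\in[0,1)$. Since $\theta$ is arbitrary, Lemma 2 implies that
$$B(t,\cdot)\text{ and }B(qt,\cdot)\text{ have a common minimizer, for every }t>0. \tag{6}$$

The function $G$ is not convex on $\{0,2\}$. Hence some $(t,0,1)$ with $t>0$ has a decomposition that strictly lowers $G$. By continuity, we can fix $\delta>0$ so small that
$$\inf_MB(t,M)<G(t,0,1)\qquad\text{for all }\nu\in(1,2). \tag{7}$$
Now fix $\nu$ at which all the concave functions $\nu\mapsto\inf_MB(q^lt,M)$, $l=0,1,\ldots$, are differentiable. All minimizers of $B(q^lt,\cdot)$ then have the same value $j_l$ of $j(M)$, namely the derivative.

By (6), $j_0=j_1=\cdots$. By (7), $j_0>0$, because $j(M)=0$ would give $M(0)=M(1)=M(2)$. On the other hand, comparing a minimizer $M$ with a constant channel gives
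$$\nu j_l\le G(q^lt,0,1)-G[(q^lt,0,1);M]\le\lambda\varphi(q^lt,0,1)\longrightarrow0 .$$
This is a contradiction.

This argument used only the edges $\{0,1\}$ and $\{0,2\}$. It therefore applies to any non-logarithmic binary loss evaluated on the target $C$. No component contains both labels $1$ and $2$, so $(C,S)$ determines $Y$. This proves the claim in Remark 2.

#### 5) Case 2: some but not all edges are extremal

There are then an extremal edge $\{0,1\}$ and a non-extremal edge $\{0,2\}$ that share a label. On $\{0,1\}$ we have $G=-(1-\lambda c)h$.

**Case 2a: the edge $\{0,2\}$ is not logarithmic.** Choose $\lambda$, $t_0$ and $t_1$ for this edge by Lemma 4. Then $\lambda<\Lambda$, so $1-\lambda c>0$. Suppose first that $t_0>0$, and fix $t^\circ\in(t_0,t_1)$.

For $\sigma>0$, let $\Theta(a,b)=h(a,b)-\sigma h(a/2,b)$. We have
$$\frac{d^2}{dt^2}\Theta(t,1)=\frac1{t(1+t)}\Big(\sigma\frac{1+t}{2+t}-1\Big).$$
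Choose $\sigma$ so that $\int_{t_0}^{t^\circ}(t-t_0)\frac{d^2}{dt^2}\Theta(t,1)\,dt=0$. This says that the tangent at $t^\circ$ meets the graph at $t_0$. The second derivative changes sign once, from negative to positive, and it does so inside $(t_0,t^\circ)$. Hence, on ratios in $[t_0,\infty]$, the function $\Theta$ lies above this tangent and touches it only at $t_0$ and $t^\circ$.

Take $\tau\in(t_0,t^\circ)$, $\delta=0$, $\mu=1-\epsilon$, and the components
$$(\tau,0,1),\qquad\frac{\epsilon\sigma}{1-\lambda c}\,(\tau/2,1,0).$$
Then (5) equals $F_0+\epsilon F_1+O(\epsilon^2)$, where
$$F_0=\sum_vG[(\tau\alpha_v,0,\beta_v);M^v],$$
$$F_1=\sum_v\Big(h(\tau\alpha_v,\beta_v)-\sigma H[(\tau\alpha_v/2,\beta_v,0);M^v]\Big)\ \ge\ \sum_v\Theta(\tau\alpha_v,\beta_v).$$
Setting $M^v(1)=M^v(0)$ gives equality without changing $F_0$.

A given $V$ occurs in a minimizer of $F_0$ exactly when all its ratios $\tau\alpha_v/\beta_v$ lie in $[t_0,t_1]$. The separate pair of Lemma 2 must minimize $\sum_v\Theta(\tau\alpha_v,\beta_v)$ over such $V$. It therefore has outputs of both ratios $t_0$ and $t^\circ$.

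This pair minimizes $F_0$, so its channel $M$ splits each output into vectors of ratios $t_0$ and $t_1$. An output of ratio $t_0\in(0,\infty)$ can only be split into vectors of ratio $t_0$, which forces $M(0)=M(2)$. But then $M$ leaves the ratio $t^\circ$ unchanged, a contradiction.

If $t_0=0$, then $0<t_1<\infty$. Replace $(\tau/2,1,0)$ by $(\tau,1/2,0)$, and repeat the argument with reciprocal ratios.

**Case 2b: the edge $\{0,2\}$ is logarithmic.** Its constant $c'$ exceeds $c$. Choose $\lambda$ with $\lambda c<1<\lambda c'$. Put $r=(1-\lambda c)/2$, $\gamma=\lambda c'-1$ and $\mu=1-r$.

Use $\delta>0$ and the components $(\tau,0,1)$ and $(\tau/2,2,0)$. Then (5) has the form in Lemma 3, with
$$g(a,b;M)=rh(a,b)+rh(a/2,2b)+\gamma H[(a,0,b);M]-2rH[(a/2,2b,0);M]+b\,j(M).$$
Let $\Theta(a,b)=h(a,b)-h(a/2,2b)$, so that $g\ge r\Theta$. The quotient $\Theta(t,1)/t$ tends to $+\infty$ as $t\downarrow0$, and to $0$ from below as $t\to\infty$. It therefore has a negative minimum at some $t^\circ$. Condition (A) holds, with $\mathcal M_0=\{M:M(1)=M(2)\}$.

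For $M\in\mathcal M_0$, superadditivity applied to the first two terms of $g$ gives
$$g(a,b;M)\ge\sum_u(r\Theta+\gamma h)\big(aM_u(0),bM_u(1)\big)\ge-\kappa a,$$
where $-\kappa=\inf_{t>0}(r\Theta+\gamma h)(t,1)/t\le0$. This is (B).

The quotient defining $\kappa$ is continuous, exceeds $r\Theta(t^\circ,1)/t^\circ$ everywhere, and has limits $+\infty$ and $0$. Hence $r\Theta(t^\circ,1)<-\kappa t^\circ$. Neither side depends on $\delta$. The channel $M^\circ$ given by $U=\mathbf 1\{X=2\}$ has
$$g(t^\circ,1;M^\circ)=r\Theta(t^\circ,1)+\gamma h(t^\circ,\delta)+h(\delta,1-\delta).$$
So (C) holds for small $\delta$, and Lemma 3 contradicts (E).

#### 6) Case 3: all edges are extremal

Now $\psi=\varphi-cH$ vanishes on every edge, and $G=\lambda\psi+(\lambda c-1)H$. Suppose that $\psi\not\equiv0$. Restrict to a minimal set of labels $\{0,\ldots,m\}$ on which $\psi\not\equiv0$. Then $m\ge2$, and $\psi$ vanishes on every vector with a zero entry. Take $\delta=0$.

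**Case 3a: $\psi$ takes a negative value.** Write such a point as $(t^\circ,q)$, where $q$ is a positive pmf on $\{1,\ldots,m\}$. Since $\varphi\ge0$, we have $c>0$. Choose $\lambda$ slightly above $1/c$, and then $r\in(0,1)$, so that
$$G(t^\circ,q)+rh(t^\circ,1)<0 .$$
Use $\mu=1-r$ and the components $(\tau,q)$ and $(2\tau/r,\epsilon,0,\ldots,0)$. Up to a constant, (5) has the form in Lemma 3, with
$$g(a,b;M)=rh(a,b)+G[(a,bq);M]+rh(2a/r,\epsilon b)+G[(2a/r,\epsilon b,0,\ldots,0);M].$$
Fix $\epsilon>0$ so small that $g(t^\circ,1;M^\circ)<0$ for a constant channel $M^\circ$. This is (C) with $\kappa=0$.

On vectors with a zero entry, $G=(\lambda c-1)H\ge0$. For any vector $(p_0,p')$, superadditivity gives $\varphi(p_0,p')\ge\varphi(0,p')=cH(p')$. By the chain rule for entropy, $G(p_0,p')\ge-h(p_0,\|p'\|_1)$. Consequently,
$$g(t,1;M)\ge rh(2t/r,\epsilon)-h(t,1)=(1+o(1))\,t\log(1/t)\qquad\text{as }t\downarrow0 .$$
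Moreover, $g(0,1;M)=(\lambda c-1)H[(0,q);M]$. This vanishes exactly when each $M_u$ is positive on at most one of the labels $1,\ldots,m$. So (A) holds.

For $M\in\mathcal M_0$, each $M_u$ has a zero entry because $m\ge2$. Hence $g\ge0$, which is (B). Lemma 3 contradicts (E).

**Case 3b: $\psi\ge0$.** We turn $\psi$ into a hard constraint. Fix $\tau>0$ and let $w=(\tau,1,\ldots,1)$. Let $w_1,w_2,\ldots$ be dense in $(0,\infty)^{m+1}$.

Choose $\epsilon_i>0$ with $\epsilon_i\sum_{l\le i}H(w_l)\to0$. Then choose $\lambda_i>0$ such that $\gamma_i=1-\lambda_ic>0$ and $\epsilon_i\lambda_i/\gamma_i\to\infty$. This is possible both for $c=0$ and for $c>0$.

Use $\mu_i=1-\gamma_i/2$ and the components $w,\epsilon_iw_1,\ldots,\epsilon_iw_i$. After division by $\gamma_i$, the cost (5) is
$$\Phi+\frac{\lambda_i}{\gamma_i}\sum_v\Big(\psi[w^v;M^v]+\epsilon_i\sum_{l\le i}\psi[w_l^v;M^v]\Big)+o(1), \tag{8}$$
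where $\Phi=\sum_v\big(\frac12H(w^v)-H[w^v;M^v]\big)$ is bounded and the error is uniform over pairs.

Call a pair *excluding* if every likelihood vector $L_{vu}=P(v,u|Y=\cdot)$ has a zero entry. The middle term of (8) is nonnegative, and it vanishes for excluding pairs. It is therefore bounded along the separate minimizers given by (E).

A limit point of these minimizers satisfies $\psi(w_l\cdot L_{vu})=0$ for all $l,v,u$. If some $L_{vu}$ were strictly positive, density would give $\psi\equiv0$. So the limit is a separate excluding pair. By (8), it minimizes $\Phi$ among all excluding pairs.

Up to a constant, this constrained problem has the form in Lemma 3, with
$$g(a,b;M)=\tfrac12h(a,mb)+mb\log m-H[(a,b,\ldots,b);M]$$
if every $(a,b,\ldots,b)\cdot M_u$ has a zero entry, and $g=+\infty$ otherwise. We verify the three conditions with $\kappa=0$.

- A pmf with a zero entry has entropy at most $\log m$. Hence $g(t,1;M)\ge\frac12h(t,m)-t\log m\ge0$ for small $t$. Also $\mathcal M_0=\{M:M(1)=\cdots=M(m)\}$. This is (A).
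- Let $M\in\mathcal M_0$. If $ab=0$, then $g=0$. If $ab>0$ and $g$ is finite, then $M_u(0)M_u(1)=0$ for all $u$, and $g=\frac12h(a,mb)$. This is (B).
- Let $M^\circ$ draw $U$ uniformly from $\{1,\ldots,m\}\setminus\{Y\}$. Then $g(t,1;M^\circ)=-\frac12h(t,m)+m\log\frac m{m-1}$, which is negative for large $t$. This is (C).

For small $\tau$, Lemma 3 rules out the separate minimizer just constructed.

The only remaining possibility is that all edges are extremal and $\psi\equiv0$. Thus (E) implies $\varphi=cH$. Together with Lemma 1, this proves the theorem. ∎

### B. Proof of Corollary 1

We use a continuity argument, as in [16]. By (4) and the cardinality bounds, $L(\mathcal{BT}^{(n)})$ is continuous in the source pmf. The quantity $L(\mathcal{RD})$ is an infimum over codes of continuous functions of that pmf, so it is upper semicontinuous. The strict inequality given by (3) therefore persists when the prior and the three channels are mixed with a small amount of the uniform distribution. ∎

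### C. Proof of Theorem 2

We use sources that are symmetric in the two views, give positive probability to every point of $\{0,1,2\}^2$, and have the following properties.

- (P1) A single decision is optimal at all $(x_1,x_2)\in\{0,1\}^2$.
- (P2) No decision is optimal at both $(0,2)$ and $(1,2)$, at both $(0,1)$ and $(2,1)$, or at both $(1,1)$ and $(2,1)$.

For such a source,
$$R_{\rm sum}(\mathcal{BT})=H(X_1,X_2). \tag{9}$$
The choice $U_k=X_k$ gives the upper bound. For every $\lambda>0$, the left side is at least
$$\min\big\{I(X_1,X_2;U_1,U_2)+\lambda\big(\varphi(Y|U_1,U_2)-D_0\big)\big\},$$
where ternary $U_k$ suffice by the rescaling argument following (4). Letting $\lambda\to\infty$ and using compactness, we need only consider maps with risk exactly $D_0$.

For such maps, an optimal decision at $(u_1,u_2)$ must be optimal at every compatible $(x_1,x_2)$. By (P2), no $u_1$ is compatible with two values of $x_1$. The same holds for $u_2$. This proves (9).

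Now let $Z_k=\mathbf 1\{X_k=1\}$. Each encoder describes $\mathbf 1\{X_k=2\}$ losslessly. The code of [15] conveys $Z_1\oplus Z_2$ at rate $H(Z_1\oplus Z_2)$ per encoder. If either view equals $2$, the decoder recovers both views. Otherwise it uses the decision in (P1). Hence
$$R_{\rm sum}(\mathcal{RD})\le2H(Z_1\oplus Z_2)+2H(\mathbf 1\{X_1=2\}). \tag{10}$$

*Part 1.* There are a label $y$ and a pmf $q$ on the other labels such that $\varphi$ is not affine between $q$ and the point mass at $y$. Otherwise, induction on the size of the support would show that $\varphi$ is affine. Take the prior on this segment, and let the views depend only on whether $Y=y$. All posteriors then lie on the segment.

On the segment, $\varphi$ is piecewise affine. Let $\theta\in(0,\infty)$ be the smallest odds of $\{Y=y\}$ at which it has a kink. Choose $\pi=P(Y=y)$ with odds $\theta/2$. Start with binary views satisfying
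$$P(X_k=1|Y=y)=\tfrac12+(1-\pi)\epsilon,\qquad P(X_k=1|Y\ne y)=\tfrac12-\pi\epsilon .$$
For small $\epsilon>0$, their likelihood ratios satisfy $l_0<1<l_1<\sqrt2$. Choose $l_2\in(2/l_1,2/l_0)$. Add the letter $2$, with probability $\xi l_2$ given $Y=y$ and $\xi$ otherwise, and rescale the other two letters.

For small $\xi>0$, the posterior odds are below $\theta$ on $\{0,1\}^2$ and at $(0,2)$, and above $\theta$ at $(1,2)$. This gives (P1) and (P2).

As $\xi\to0$, the views become uniform bits that differ with probability $p=\frac12-2\pi(1-\pi)\epsilon^2$. The right sides of (9) and (10) tend to $\log2+h(p,1-p)$ and $2h(p,1-p)$, respectively. The first limit is strictly larger.

*Part 2.* Assume that $m$ is even, leaving one label unused otherwise. Assign the following unnormalized joint weights.

- The first label has weight $2$ on each of the nine pairs $(x_1,x_2)$.
- The second label has weight $z(x_1)z(x_2)$, where $(z(0),z(1),z(2))=(0,1,3)$.
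- Half of the remaining labels have weight $1$ on $(0,0)$. The other half have weight $1$ on $(1,1)$.

The views are conditionally independent, and the total weight is $m+32$. The unique most likely label is the second at $(1,2)$, $(2,1)$ and $(2,2)$, and the first elsewhere. So (P1) and (P2) hold.

We have $H(X_1,X_2)\to\log 2$, while $P(Z_1\ne Z_2)=14/(m+32)$ and $P(X_1=2)=18/(m+32)$. The claim follows from (9) and (10). ∎

### D. Proof of Theorem 3

Both regions are closed, convex and closed under increasing any coordinate, and both contain a point with all rates zero. It suffices to compare the infima of $D+\sum_k\mu_kR_k$ for nonnegative weights. Relabel the views so that $\mu_1\ge\cdots\ge\mu_K$. Put $\nu_k=\min(\mu_k,c_1)$ and $\nu_{K+1}=0$.

Fix a code. We use auxiliary variables of the kind introduced in [8], [13]. Let $Q$ be uniform on $\{1,\ldots,n\}$, and set
$$Y=Y_Q,\quad X_k=X_{k,Q},\quad T=(Q,(Y_i)_{i\ne Q}),\quad U_k=(J_k,X_k^{Q-1}).$$
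Their joint pmf factorizes as in Definition 2. By the chain rule,
$$r_k:=I(X_k;U_k|Y,T)=\tfrac1nH(J_k|Y^n)\le R_k .$$
The messages are independent given $Y^n$, so for each $k$,
$$n\sum_{l\le k}R_l\ge H(J_{\le k}|J_{>k})=H(Y^n|J_{>k})-H(Y^n|J_{\mathcal K})+n\sum_{l\le k}r_l .$$
Since conditioning reduces entropy, this yields
$$\sum_{l\le k}(R_l-r_l)\ge H(Y|U_{>k},T)-H(Y|J_{\mathcal K},Q).$$

Multiply by $\nu_k-\nu_{k+1}$ and sum over $k$. Add $(\mu_k-\nu_k)(R_k-r_k)\ge0$ for each $k$, and add $D\ge\varphi(Y|J_{\mathcal K},Q)$. The function $\varphi-\nu_1H$ is concave on $\mathcal P$, which contains all the posteriors involved. We may therefore refine its conditioning from $(J_{\mathcal K},Q)$ to $(U_{\mathcal K},T)$. This gives
$$D+\sum_k\mu_kR_k\ge\sum_k\mu_kr_k+\sum_k(\nu_k-\nu_{k+1})H(Y|U_{>k},T)+(\varphi-\nu_1H)(Y|U_{\mathcal K},T). \tag{11}$$

Suppose that $\mu_k>c_1$. Then $\nu_1=\cdots=\nu_k=c_1$, so $U_k$ does not occur in the middle sum of (11). Let $W=(U_{\mathcal K\setminus\{k\}},T)$ and $I_k=I(Y;U_k|W)$. The definition of $\eta$, applied conditionally on $W$, gives
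$$I_k\le\eta\, I(X_k;U_k|W)=\eta(I_k+r_k).$$
As $\eta\le c_1/c_2$, it follows that $(c_2-c_1)I_k\le c_1r_k$.

Replace $U_k$ by a constant. The first sum in (11) decreases by $\mu_kr_k$. Since $c_2H-\varphi$ is concave, the last term increases by at most $(c_2-c_1)I_k$. So the right side of (11) does not increase.

Do this successively for every $k$ with $\mu_k>c_1$. Every remaining nonconstant $U_k$ has $\nu_k=\mu_k$. Summation by parts shows that the right side of (11) now equals
$$\varphi(Y|U_{\mathcal K},T)+\sum_k\mu_k\big(r_k+I(Y;U_k|U_{>k},T)\big)=\varphi(Y|U_{\mathcal K},T)+\sum_k\mu_kI(X_k;U_k|U_{>k},T).$$
This is the value of the objective at a corner point of (2). ∎

### E. Proof of Corollary 2

In terms of the posterior mean $z$, we have $\varphi''=-2$ and $H''=-1/(1-z^2)$. The set $\mathcal P$ is given by $|z|\le\tanh(K\operatorname{artanh}\rho)$. We may therefore take $c_2=2$ and $c_1=2/\cosh^2(K\operatorname{artanh}\rho)$. It remains to show that $\eta\le\rho^2$.

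Fix a prior in $\mathcal P$. Keep the resulting channel from $X_k$ to $Y$ fixed, and vary the law of $X_k$. The ratio of the second derivatives of $H(Y)$ and $H(X_k)$ is the squared correlation of $X_k$ and $Y$.

For the joint pmf, put $s_1=\sqrt{p_{++}p_{--}}$ and $s_2=\sqrt{p_{+-}p_{-+}}$. Rescaling rows or columns preserves the ratio $s_1/s_2=(1+\rho)/(1-\rho)$. By Cauchy–Schwarz, the product of the row sums and the product of the column sums are each at least $(s_1+s_2)^2$. So the correlation is at most
$$\frac{s_1^2-s_2^2}{(s_1+s_2)^2}=\rho .$$
Hence $\rho^2H(X_k)-H(Y)$ is concave in the law of $X_k$, which gives $I(Y;U)\le\rho^2I(X_k;U)$. Theorem 3 now applies. For $K=2$, the condition reads $\rho^3+\rho^2+\rho\le1$, and it holds for $\rho\le0.54$. ∎
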